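# L-Stable Four-Stage Peer Triplets with Positive Weights in ODE Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang and Schmitt constructed four-stage Peer triplets that have local order three for state and adjoint on variable grids. Their triplets with positive quadrature weights reach a stability angle of 83.74°, and their searches suggested that A-stability needs weights of both signs and nodes outside $[0,1]$. We show that it needs neither. Reordering the nodes of the 3/8 rule gives an L-stable triplet that is uniformly zero-stable for stepsize ratios in $[1/2,2]$ and has a double eigenvalue one at the origin. A second positive triplet, with one node outside $[0,1]$, is L-stable with a simple eigenvalue one. We prove that every four-stage method of these orders with fixed nonsingular stage and weight matrices has a finite stepsize ratio limit. The limit disappears when two scalar parameters follow the ratios. For every prescribed ratio bound, the resulting third triplet is uniformly stable for the scalar test equation in each sector of angle below 90°. For smooth control problems that are convex or have a short horizon, all three triplets approximate the cost with order four. After a local correction, the same holds for state, adjoint and control at the grid points. The grid need not be smooth, and the boundary steps are diagonally implicit too.

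## 1 Introduction

We study discretizations of the problem

$$
\text{minimize } \mathcal C(y(T))\quad\text{subject to}\quad y'=f(y,u),\quad u(t)\in U_{ad},\quad y(0)=y_0, \tag{1}
$$

where $y(t)\in\mathbb R^m$ and $U_{ad}$ is closed and convex. A Peer triplet combines a two-step method with a starting and an end method in such a way that the multipliers of the discrete problem approximate the adjoint state [4, 5]. Its stages have high order for both variables, although they are computed one at a time.

Lang and Schmitt [6] designed four-stage triplets with local order three for all stepsize ratios. Two requirements compete in their design. Eigenvalues near the imaginary axis call for A-stability, while gradient-based optimization needs positive quadrature weights [2, 5]. The positive triplets in [6] have angles of at most 83.74°. The only A-stable one has two negative weights and nodes up to 1.95, and [6, §5.4] suggests that such features are unavoidable. The triplets in [7] improve on the angles no further, but extend the ratio interval of the 61.59° *pulcherrima* triplet to $[0.57,2.10]$. Stiff norm estimates for sets of ratios in $(0,2)$ are developed in [8].

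We obtain the following results without adding a stage.

1. In the class of [6], where the stage matrix is step-independent, there is an L-stable method with positive weights and nodes in $[0,1]$ (Theorem 5.1). It has a double eigenvalue one at the origin, which the design criteria of [6] exclude. A second L-stable positive method has a simple eigenvalue one and one node outside $[0,1]$ (Theorem 5.2).
2. Every four-stage method of that class with nonzero weights has a finite stepsize ratio limit (Theorem 4.1). Letting two scalars in the stage matrix vary removes the limit, also for stiff test equations in sectors (Theorems 5.1 and 6.2).
3. For smooth problems that are convex or have a short horizon, the grid values converge with order three, and with order four after a local correction (Theorem 6.1).

The construction places two copies of the TR-BDF2 scheme [1, 3] inside one Peer method, one running forward and one backward in time. Their errors multiply, as in the adjoint error correction of Pierce and Giles [10]. Our normal form rests on [6, Corollary 3.1] and uses the bilinear form of discontinuous Galerkin time stepping [9]. Ratio-dependent stage matrices also appear in [8].

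As in [2, 6], we assume that (1) has a solution with adjoint $p$, and that near this solution $p^{\mathsf T}f(y,\cdot)$ has a locally unique admissible minimizer $u(y,p)$. We take $f$, $\mathcal C$ and $u(y,p)$ to be smooth, which excludes switching points. The function $\mathcal H(y,p)=p^{\mathsf T}f(y,u(y,p))$ is a minimum of functions linear in $p$, so $\nabla_{pp}\mathcal H\preceq0$. The pair $w=(y,p)$ solves

$$
w'=\mathcal F(w):=(\nabla_p\mathcal H,-\nabla_y\mathcal H),\qquad y(0)=y_0,\qquad p(T)=\nabla\mathcal C(y(T)). \tag{2}
$$

Section 2 introduces the triplets and Section 3 solves their order conditions. Zero-stability is treated in Section 4. The new methods are designed in Section 5, and their convergence is proved in Section 6.

## 2 Four-stage Peer triplets with variable stepsizes

Let $0=t_0<\dots<t_{N+1}=T$, $h_n=t_{n+1}-t_n$, $H=\max h_n$ and $\sigma_n=h_n/h_{n-1}$. Distinct nodes $\mathbf c=(c_1,\dots,c_4)^{\mathsf T}$ define the stage times $t_{nj}=t_n+c_jh_n$. We write $\mathbb 1$ for the vector of ones and omit Kronecker products. With lower triangular $A_n$ and $K=\operatorname{diag}(\kappa_j)$, the state equation is replaced by

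$$
A_0Y_0=A_0\mathbb 1y_0+h_0KF_0,\qquad A_nY_n=B_nY_{n-1}+h_nKF_n,\quad 1\le n\le N. \tag{3}
$$

The grid values are $y_{n+1}=\mathbb 1^{\mathsf T}A_nY_n$, and the discrete cost is $\mathcal C(y_{N+1})$. With $p_{N+1}=\nabla\mathcal C(y_{N+1})$, the multipliers satisfy

$$
A_N^{\mathsf T}P_N=A_N^{\mathsf T}\mathbb 1p_{N+1}-h_NK\Phi_N,\qquad A_n^{\mathsf T}P_n=B_{n+1}^{\mathsf T}P_{n+1}-h_nK\Phi_n,\quad 0\le n<N. \tag{4}
$$

For positive weights, $U_{nj}=u(Y_{nj},P_{nj})$ fulfills the discrete control condition, and then $(F_{nj},\Phi_{nj})=\mathcal F(Y_{nj},P_{nj})$. We put $p_n=\mathbb 1^{\mathsf T}A_n^{\mathsf T}P_n$ for $n\le N$.

Let $\mathbb P_2$ denote the polynomials of degree at most two. The conditions of [6, §3.1] for local orders $(3,3)$ state that, for all $v,\varphi\in\mathbb P_2$,

$$
\begin{aligned}
A_nv(\mathbf c)-Kv'(\mathbf c)&=B_nv\big((\mathbf c-\mathbb 1)/\sigma_n\big),&&1\le n\le N,\\
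A_n^{\mathsf T}\varphi(\mathbf c)+K\varphi'(\mathbf c)&=B_{n+1}^{\mathsf T}\varphi(\mathbb 1+\sigma_{n+1}\mathbf c),&&0\le n<N.
\end{aligned} \tag{5}
$$

A method is *step-independent* if $A_n=A$ for $0<n<N$ and $B_n=B(\sigma_n)$. It is *uniformly zero-stable* on an interval if all products $\bar B_n\cdots\bar B_k$, where $\bar B_n=A_n^{-1}B_n$, have a common bound on all grids with ratios in that interval.

For constant stepsizes let $M(z)=(A-zK)^{-1}B(1)$, so that $M(\infty)=0$. The method is *L($\alpha$)-stable* if $M(0)$ is power bounded and $M(z)$ has spectral radius below one for all $z\ne0$ with $|\arg(-z)|\le\alpha$. For $\alpha=90°$ it is *L-stable*.

## 3 Consistency

### 3.1 A normal form

Put $\omega_{12}=(t-c_1)(t-c_2)$, $\omega_{34}=(t-c_3)(t-c_4)$ and

$$
\langle\varphi,v\rangle=\varphi(0)v(0)+\int_0^1\varphi v'\,dt=\varphi(1)v(1)-\int_0^1\varphi'v\,dt .
$$

Let the $\kappa_j$ be the interpolatory weights on $[0,1]$, assumed nonzero. Given nonzero parameters $\gamma_n,\gamma_n^\dagger$, stage vectors in step $n$ have unique representations

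$$
Y=v(\mathbf c)+x\,\frac{\gamma^\dagger_{n+1}}{\kappa_4}e_4,\qquad P=\varphi(\mathbf c)+\xi\,\frac{\gamma_n}{\kappa_1}e_1,\qquad v,\varphi\in\mathbb P_2 .
$$

The coordinates of $Y_n$ and $P_n$ are denoted by $(v_n,x_n)$ and $(\varphi_n,\xi_n)$. With a further parameter $\beta_n$, define $A_n$ and $B_n$ by

$$
\begin{aligned}
P^{\mathsf T}A_nY&=\langle\varphi,v\rangle+x\varphi(c_4)+\xi v(c_1),\\
P^{\mathsf T}B_nY_-&=\varphi(0)v_-(1)+x_-\,\ell_n^\dagger\varphi+\xi\,\ell_nv_-+\beta_n\xi x_-,
\end{aligned} \tag{6}
$$

where $Y_-$ belongs to step $n-1$ and

$$
\begin{aligned}
\ell_nv&=v(1)+\sigma_nd_nv'(1)+\tfrac12\sigma_n^2\tilde d_nv'',& d_n&=c_1-\gamma_n,&\tilde d_n&=d_n^2-\gamma_n^2,\\
\ell_n^\dagger\varphi&=\varphi(0)-\sigma_n^{-1}d_n^\dagger\varphi'(0)+\tfrac12\sigma_n^{-2}\tilde d_n^\dagger\varphi'',& d_n^\dagger&=1-c_4-\gamma_n^\dagger,&\tilde d_n^\dagger&=(d_n^\dagger)^2-(\gamma_n^\dagger)^2.
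\end{aligned}
$$

**Lemma 3.1.** a) The matrices (6) satisfy (5), and $A_n$ is lower triangular if and only if $\langle\omega_{34},\omega_{12}\rangle=0$.

b) Consider a step-independent four-stage method with nonsingular $A$ and $K$, normalized by $\mathbb 1^{\mathsf T}A\mathbb 1=1$, that satisfies (5) for at least two ratios. Then it has the form (6) with constant $\gamma,\gamma^\dagger$.

**Proof:** a) The quadrature is exact for cubics. Hence

$$
\begin{aligned}
P^{\mathsf T}\big(A_nv(\mathbf c)-Kv'(\mathbf c)\big)&=\varphi(0)v(0)+\xi\big(v(c_1)-\gamma_nv'(c_1)\big),\\
\big(A_n^{\mathsf T}\varphi(\mathbf c)+K\varphi'(\mathbf c)\big)^{\mathsf T}Y&=\varphi(1)v(1)+x\big(\varphi(c_4)+\gamma_{n+1}^\dagger\varphi'(c_4)\big).
\end{aligned} \tag{7}
$$

Taylor expansion of the two brackets, at $0$ and at $1$ respectively, gives (5). By (6), the first row of $A_n$ is $(\kappa_1/\gamma_n)e_1^{\mathsf T}$ and its last column is $(\kappa_4/\gamma_{n+1}^\dagger)e_4$. The only other entry above the diagonal is $a_{23}$, a nonzero multiple of $\langle\omega_{34},\omega_{12}\rangle$.

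b) By [6, Corollary 3.1], the weights are exact for cubics and $\varphi(\mathbf c)^{\mathsf T}Av(\mathbf c)=\langle\varphi,v\rangle$ on $\mathbb P_2\times\mathbb P_2$. Triangularity then gives the first line of (6) with $\gamma=\kappa_1/a_{11}$ and $\gamma^\dagger=\kappa_4/a_{44}$. The conditions (5) fix every term in the second line except the coefficient of $\xi x_-$. ∎

**Remark 3.1.** Four stages are the minimum in this class. With three stages, the same corollary gives $\varphi(\mathbf c)^{\mathsf T}Bv(\mathbf c)=\varphi(0)v(1)$. The first row of (5), applied to $v=t$ and $v=t^2$, then forces $d=\tilde d=0$ and hence $\kappa_1=0$.

### 3.2 Boundary methods and balance laws

We use (6) in the boundary steps as well, with

$$
\gamma_0=c_1,\qquad\gamma_{N+1}^\dagger=1-c_4 .
$$

Both values are nonzero for our nodes. All steps are then diagonally implicit. By (7), the forward starting step and the adjoint end step are exact for linear polynomials. Also, $y_{n+1}=v_n(1)+x_n$ and $p_n=\varphi_n(0)+\xi_n$.

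For a test function $\psi$ of time, and with $x_{-1}=\xi_{N+1}=0$, put

$$
\begin{aligned}
J_n(\psi)&=\psi(t_n)y_n+\big(-h_{n-1}d_n^\dagger\psi'(t_n)+\tfrac12h_{n-1}^2\tilde d_n^\dagger\psi''(t_n)\big)x_{n-1},\\
J_n^\dagger(\psi)&=\psi(t_n)p_n+\big(h_nd_n\psi'(t_n)+\tfrac12h_n^2\tilde d_n\psi''(t_n)\big)\xi_n .
\end{aligned}
$$

Multiply (3) and (4) by the stage values of $\psi\in\mathbb P_2$ and use (6) and (7). For $0\le n\le N$ this yields the balance laws

$$
\begin{aligned}
J_{n+1}(\psi)-J_n(\psi)&=h_n\sum_j\kappa_j\big(\psi'(t_{nj})Y_{nj}+\psi(t_{nj})F_{nj}\big),\\
J^\dagger_{n+1}(\psi)-J^\dagger_n(\psi)&=h_n\sum_j\kappa_j\big(\psi'(t_{nj})P_{nj}+\psi(t_{nj})\Phi_{nj}\big).
\end{aligned} \tag{8}
$$

## 4 Uniform zero-stability

Consider the kernel

$$
G(t,\tau)=1+6r\tau(1-2r-2\tau+3r\tau),\qquad r=1-t .
$$

Testing with $1,t,t^2$ shows that $\langle\varphi,G(\cdot,\tau)\rangle=\varphi(\tau)$ for $\varphi\in\mathbb P_2$. By (6), $A_n$ is nonsingular exactly when $G_0:=G(c_1,c_4)\ne0$.

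**Lemma 4.1.** Let $G_0\ne0$, and let the parameters in (6), the reciprocals of $\gamma_n,\gamma_n^\dagger$, and $\sigma_n^{\pm1}$ be bounded. The method is uniformly zero-stable if and only if the recursion

$$
x_n=b_nx_{n-1}-g_nx_{n-2} \tag{9}
$$

has uniformly bounded solution operators. With $\sigma=\sigma_n$ and $\rho=1/\sigma_{n-1}$, its coefficients are

$$
\begin{aligned}
G_0b_n&=\ell_nG(\cdot,c_4)+\ell_n^\dagger G(c_1,\cdot)-1-\beta_n,\\
G_0g_n&=6\sigma\rho\big(d_nd_{n-1}^\dagger+2\sigma\tilde d_nd_{n-1}^\dagger+2\rho\,d_n\tilde d_{n-1}^\dagger+3\sigma\rho\,\tilde d_n\tilde d_{n-1}^\dagger\big).
\end{aligned}
$$

**Proof:** Let $A_nY_n=B_nY_{n-1}$. Testing with $\varphi=1$, $\xi=0$ shows that $\bar y=v_n(1)+x_n$ does not depend on $n$. Testing with general $\varphi$ gives

$$
v_n(t)=\bar y-x_nG(t,c_4)+x_{n-1}\big(\ell_n^\dagger G(t,\cdot)-1\big). \tag{10}
$$

The remaining equation is $v_n(c_1)=\ell_nv_{n-1}+\beta_nx_{n-1}$. Inserting (10) for $n$ and $n-1$ gives (9). Conversely, (10) turns every solution of (9) into a solution of the matrix recursion. ∎

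The parameter $\beta_n$ is free, so we may prescribe $b_n$ instead. The coefficient $g_n$ does not depend on this choice, which leads to a barrier.

**Theorem 4.1.** For every $\mathbf c,A,K$ as in Lemma 3.1b) there is a $\sigma^*<\infty$ with the following property. No choice of $B(\cdot)$ satisfying (5) is uniformly zero-stable on $[1/\sigma,\sigma]$ if $\sigma>\sigma^*$.

**Proof:** Write $b_n=b(\sigma_n)$ and $g_n=g(\sigma_n,1/\sigma_{n-1})$, and assume stability on $[1/\sigma,\sigma]$. For the constant ratios $\sigma$ and $1/\sigma$, the characteristic roots of (9) lie in the closed unit disc. Hence $|b(\sigma^{\pm1})|\le2$.

For alternating ratios, the product of the two companion matrices has trace $b(\sigma)b(1/\sigma)-g(\sigma,\sigma)-g(1/\sigma,1/\sigma)$. This trace has modulus at most two, so

$$
|g(\sigma,\sigma)+g(1/\sigma,1/\sigma)|\le6 . \tag{11}
$$

Now $g(\sigma,\sigma)$ is a polynomial divisible by $\sigma^2$. It vanishes identically only if $(d+\tilde ds)(d^\dagger+\tilde d^\dagger s)\equiv0$. That is impossible, since $d^2-\tilde d=\gamma^2\neq0$ and $(d^\dagger)^2-\tilde d^\dagger=(\gamma^\dagger)^2\ne0$. So (11) fails for all large $\sigma$. ∎

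For the pulcherrima matrices, $g=\frac3{32}\sigma\rho$, and (11) gives $\sigma<8$.

## 5 Design of L-stable triplets

We use the following two sets of data. Here $L_2$ is the Legendre polynomial on $[0,1]$ with $L_2(1)=1$, and $\mu=\sum_j\kappa_jL_2(c_j)^2$.

| Set | $\mathbf c^{\mathsf T}$ | diagonal of $K$ | $\gamma$ | $\gamma^\dagger$ | $\mu$ |
|---|---|---|---|---|---|
| I | $(\frac23,1,0,\frac13)$ | $\frac18(3,1,1,3)$ | $\frac25$ | $\frac25$ | $\frac13$ |
| II | $(1,4,0,\frac7{11})$ | $\frac1{1776}(37,1,407,1331)$ | $2$ | $\frac4{15}$ | $\frac{37}{11}$ |

In both cases $\langle\omega_{34},\omega_{12}\rangle=0$, $G_0=1$ and $\omega_{12}(1)=\omega_{34}(0)=0$. For $\sigma_n=1$ we also have

$$
\ell_n\omega_{12}=\ell_n^\dagger\omega_{34}=0. \tag{12}
$$

The kernel takes the forms

$$
\begin{aligned}
\text{I:}&\quad G(\cdot,c_4)=1-2\omega_{12},&G(c_1,\cdot)&=1-2\omega_{34},\\
\text{II:}&\quad G(\cdot,c_4)=1-\tfrac{42}{121}\omega_{12},&G(c_1,\cdot)&=1.
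\end{aligned}
$$

Therefore (12) implies $b_n=1-\beta_n$.

### 5.1 Splitting into two TR-BDF2 schemes

**Lemma 5.1.** Take the nodes of set I or II, any ratio $\sigma_n$, parameters satisfying (12), and $\beta_n=0$. Then $B_n$ is block lower triangular with $2\times2$ blocks. The first two stage equations amount to a BDF2 step from $t_{n-1,1},t_{n-1,2}$ to $t_{n1}$, followed by a trapezoidal step to $t_{n2}$. Adjoint stages 4 and 3 have the same structure backward in time.

**Proof:** If $P$ is supported on stages 1 and 2, then $\varphi$ is a multiple of $\omega_{34}$. If $Y_-$ is supported on stages 3 and 4, then $v_-$ is a multiple of $\omega_{12}$. All four terms of $P^{\mathsf T}B_nY_-$ in (6) then vanish.

The first stage thus expresses $Y_{n1}-h_n\gamma_nF_{n1}$ through $Y_{n-1,1}$ and $Y_{n-1,2}$, exactly for quadratics. This is BDF2. Next, $\omega_{34}(\mathbf c)^{\mathsf T}B_n=0$. Testing (3) with $\omega_{34}(\mathbf c)$ therefore gives a nontrivial relation between $Y_{n1},Y_{n2},F_{n1},F_{n2}$ that is exact for quadratics. This is the trapezoidal rule. For (4), test with $e_4$ and $\omega_{12}(\mathbf c)$ instead. ∎

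TR-BDF2 with a trapezoidal substep of relative length $\theta$ has the stability function $R_\theta=\mathsf N_\theta/\mathsf D_\theta$, where

$$
\mathsf D_\theta=\Big(1-\frac\theta2z\Big)\Big(1-\frac{1-\theta}{2-\theta}z\Big),\qquad \mathsf N_\theta=1+\Big(1-\frac\theta2-\frac{1-\theta}{2-\theta}\Big)z .
$$

On the imaginary axis, $|\mathsf D_\theta|^2-|\mathsf N_\theta|^2$ is a positive multiple of $|z|^4$. For $0<\theta<1$ the poles are positive, so $|R_\theta(z)|<1$ for $\operatorname{Re}z\le0$, $z\ne0$. Writing $R_\theta=e^z+E_\theta z^3+O(z^4)$, we find $E_{1/3}=\frac1{20}$, $E_{7/11}=\frac9{220}$ and $E_3=-\frac{17}{12}$.

**Lemma 5.2.** For set I or II, constant stepsizes and any $\beta$, the eigenvalues of $M(z)$ are $0,0$ and the roots $\zeta$ of

$$
\chi(z,\zeta)=(\mathsf D_\theta\zeta-\mathsf N_\theta)(\mathsf D_{\theta^\dagger}\zeta-\mathsf N_{\theta^\dagger})+\beta(\mathsf D\zeta-\mathsf N). \tag{13}
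$$

Here $\theta=c_2-c_1$, $\theta^\dagger=c_4-c_3$ and

$$
\mathsf D=1-\tfrac{1+\mu}2z+\tfrac{1+4\mu}{12}z^2-\tfrac\mu{12}z^3,\qquad \mathsf N=1+\tfrac{1-\mu}2z+\tfrac{1-2\mu}{12}z^2 .
$$

**Proof:** Write $\zeta(A-zK)-B$ in the coordinates of (6), using the Legendre basis of $\mathbb P_2$. Its corner entry is $-\beta$, and the complementary minor is

$$
\det\left[\zeta\begin{pmatrix}1-z&1&1\\-1&1-z/3&1\\1&-1&1-\mu z\end{pmatrix}-\begin{pmatrix}1\\-1\\1\end{pmatrix}(1,1,1)\right]=4\zeta^2(\mathsf D\zeta-\mathsf N).
$$

For $\beta=0$, Lemma 5.1 shows that the full determinant is a constant times $\zeta^2$ times the first product in (13). The constant is the coefficient of $\zeta^4$ at $z=0$, namely $-4G_0=-4$. The full determinant therefore equals $-4\zeta^2\chi$. ∎

### 5.2 The triplets `AP4o33vt` and `AP4o33vu` with nodes in $[0,1]$

The step-independent triplet `AP4o33vt` (t for twin) uses set I and

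$$
b_n=b(\sigma_n),\qquad b(\sigma)=1-\frac{2|\sigma-1|}{\sigma+1}.
$$

The triplet `AP4o33vu` (u for unrestricted) uses the same nodes and weights with

$$
\gamma_n=\gamma(\sigma_n),\qquad\gamma_n^\dagger=\gamma(1/\sigma_n),\qquad\beta_n=0,\qquad\gamma(\sigma)=\frac23\cdot\frac{2\sigma+1}{4\sigma+1}.
$$

For constant stepsizes both reduce to

$$
A=\frac1{16}\begin{pmatrix}15&0&0&0\\-17&12&0&0\\17&-8&12&0\\-30&17&-17&15\end{pmatrix},\qquad
B=\frac1{16}\begin{pmatrix}-12&27&0&0\\4&-9&0&0\\-31&34&-9&27\\24&-31&4&-12\end{pmatrix}.
$$

The substitution $t\mapsto1-t$ in (6) shows that each triplet is its own adjoint on the reversed grid.

**Theorem 5.1.** Both triplets are L-stable, with the double eigenvalue

$$
R_{1/3}(z)=\frac{30+13z}{(6-z)(5-2z)} .
$$

`AP4o33vt` is uniformly zero-stable on $[1/2,2]$. `AP4o33vu` is uniformly zero-stable on every compact subinterval of $(0,\infty)$.

**Proof:** The eigenvalues follow from (13) with $\beta=0$. It remains to bound the solutions of (9).

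For `AP4o33vu` we have $\sigma_n\tilde d_n=-d_n/3$ and $\tilde d_n^\dagger/\sigma_n=-d_n^\dagger/3$. These identities are (12), so $b_n=1$. They also give $g_n=0$, because $1-\frac23-\frac23+\frac13=0$. Hence $x_n$ is constant.

For `AP4o33vt` we have $d=d^\dagger=\frac4{15}$ and $\tilde d=\tilde d^\dagger=-\frac4{45}$, so

$$
g(\sigma,\rho)=\tfrac{32}{225}\,\sigma\rho\,\big((2-\sigma)(2-\rho)-1\big).
$$

Let $\sigma,\rho\in[1/2,2]$ and put $\varepsilon(\sigma)=|g(1,1/\sigma)|=\frac{32}{225}|\sigma-1|/\sigma^2\le\frac{64}{225}$. Then

$$
|g(\sigma,\rho)-g(1,\rho)|=\tfrac{32}{225}\rho\,|\sigma-1|\,\big|1+(\sigma-1)(2-\rho)\big|\le\tfrac{72}{225}|\sigma-1|,
$$

since $\rho(3-\rho)\le9/4$.

Suppose that $|x_{n-2}|\le1$ and $|x_{n-1}|\le1-\varepsilon(\sigma_{n-1})$. With $\sigma=\sigma_n$, (9) gives

$$
|x_n|\le1-\tfrac{161}{225}\big(1-b(\sigma)\big)+\tfrac{72}{225}|\sigma-1| .
$$

This is at most $1-\varepsilon(\sigma)$ provided that $(\sigma+1)(72+32/\sigma^2)\le322$. The left side is convex and takes the values 300 and 240 at the endpoints of $[1/2,2]$. Induction completes the proof. ∎

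For these matrices $A$ and $K$, A-stability forces the double eigenvalue.

**Lemma 5.3.** In `AP4o33vt`, replace $b(\sigma)$ by $(1-\beta)b(\sigma)$, so that $M(0)$ has the eigenvalues $1,1-\beta,0,0$. For $0<\beta\le2$ the method is not A-stable. For each $\alpha<90°$ and all sufficiently small $\beta>0$, it is L($\alpha$)-stable and uniformly zero-stable on $[1/2,2]$.

**Proof:** The function $R=\mathsf N/\mathsf D$ equals $e^z+O(z^5)$, and $|\mathsf D|^2-|\mathsf N|^2=\mu^2\nu^6/144$ at $z=i\nu$. For $\beta\ne0$ the principal root of (13) is $\zeta=R-E_\theta E_{\theta^\dagger}z^6/\beta+O(z^7)$. Hence

$$
|\zeta(i\nu)|=1+\Big(\frac{E_\theta E_{\theta^\dagger}}\beta-\frac{\mu^2}{288}\Big)\nu^6+O(\nu^7). \tag{14}
$$

For set I the bracket is $\frac1{400\beta}-\frac1{2592}>0$, which proves the first claim.

Decreasing $|b|$ does not affect the induction in Theorem 5.1, so zero-stability persists. Suppose that, along a sequence $\beta\downarrow0$, there are roots with $|\zeta|\ge1$ at points $z\ne0$ of the sector. Since $M(\infty)=0$, Theorem 5.1 and continuity force $z\to0$. Then $|R|\le1-c|z|$ with some $c>0$, so $\eta=\zeta-R$ satisfies $|\eta|\ge c|z|$. Equation (13) becomes $(\eta+O(z^3))^2=-\beta\eta(1+O(z))$. Thus $\zeta=R\,\big(1-\beta(1+O(z))\big)$ lies inside the unit disc, a contradiction. ∎

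### 5.3 The triplet `AP4o33vp` with a simple eigenvalue one

Formula (14) suggests pairing two schemes whose error constants have opposite signs. Set II does this with $\theta=3$ and $\theta^\dagger=7/11$. The step-independent triplet `AP4o33vp` (p for positive) uses set II and $b_n=0$.

**Theorem 5.2.** `AP4o33vp` is L-stable, and $M(0)$ has the eigenvalues $1,0,0,0$. It is uniformly zero-stable on $[7/8,8/7]$, where the solutions of (9) decay geometrically.

**Proof:** Here

$$
g(\sigma,\rho)=\tfrac{32}{605}\,\sigma\rho\,(63\sigma\rho+14\rho-66\sigma-11).
$$

The last factor is affine in each variable. Evaluation at the corners of $[7/8,8/7]^2$ bounds its modulus by $83/7$. Hence $|g|<0.82$, which proves the last assertion.

For $\sigma=1$ we have $\beta=1$, and (13) gives $660\chi=\chi_2\zeta^2+\chi_1\zeta+\chi_0$ with

$$
\begin{aligned}
\chi_2&=660-2696z+3387z^2-1354z^3+168z^4,\\
\chi_1&=-660+2632z-1247z^2-867z^3,\\
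\chi_0&=-596z-370z^2 .
\end{aligned}
$$

At $z=0$ the roots are 1 and 0. By the Schur–Cohn criterion, both roots lie in the open unit disc if

$$
S_0:=|\chi_2|^2-|\chi_0|^2>|\bar\chi_2\chi_1-\chi_0\bar\chi_1| .
$$

For $z=i\nu$ and $X=\nu^2$, we have $\bar\chi_2\chi_1-\chi_0\bar\chi_1=-S_1-i\nu S_2$, where

$$
\begin{aligned}
S_0&=435600+2442360X+4255861X^2+695284X^3+28224X^4,\\
S_1&=435600+2224560X+3052831X^2-1383414X^3,\\
S_2&=435600+2369760X+3862001X^2-145656X^3 .
\end{aligned}
$$

It follows that

$$
\begin{aligned}
\frac{S_0^2-S_1^2-XS_2^2}{X^3}={}&36901854000+191271569400X+277876547515X^2\\
&-65132377700X^3+18031720896X^4+796594176X^5 .
\end{aligned}
$$

The only negative term is dominated by its two neighbours, since $66^2<4\cdot277\cdot18$. So the spectral radius is below one on the imaginary axis, except at the origin.

The zeros of $\chi_2$ are $\frac12,\frac23,\frac{22}7,\frac{15}4$. Thus $M$ is holomorphic in the left half-plane and vanishes at infinity. Its spectral radius is subharmonic there, and the maximum principle finishes the proof. ∎

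Table 1 compares the methods. The last column gives the second largest eigenvalue modulus of $M(0)$.

| Triplet | Stage matrix | Nodes | $K\succ0$ | $\alpha$ | Ratios | Damping |
|---|---|---|---|---|---|---|
| `AP4o33vgi` [7] | fixed | $[0,1]$ | yes | 61.59° | $[0.57,2.10]$ | 0.31 |
| `AP4o33vs` [6] | fixed | $(0,1]$ | yes | 83.74° | $[0.65,1.80]$ | 0.80 |
| `AP4o33va` [6] | fixed | $[0,1.95]$ | no | 90° | $[0.61,1.52]$ | 0.29 |
| `AP4o33vt` | fixed | $[0,1]$ | yes | 90° | $[1/2,2]$ | 1 |
| `AP4o33vu` | variable | $[0,1]$ | yes | 90° | any compact interval | 1 |
| `AP4o33vp` | fixed | $[0,4]$ | yes | 90° | $[7/8,8/7]$ | 0 |

*Table 1: Four-stage triplets of local orders (3,3).*

## 6 Convergence

The super-convergence proof in [6] needs a simple eigenvalue one. We use the balance laws (8) instead. Checks denote stage errors, as in $\check Y_{nj}=Y_{nj}-y(t_{nj})$, and we put $W=(Y,P)$ and $w_n=(y_n,p_n)$.

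### 6.1 The optimal control problem

Let $[0,T^*]$ contain all stage times. For `AP4o33vp` this uses the continuation of $w$ slightly beyond $T$. Choose $\Lambda,\Gamma\ge0$ such that, along the solution on $[0,T^*]$,

$$
\|\nabla_{py}\mathcal H\|,\ \|\nabla_{pp}\mathcal H\|\le\Lambda,\qquad\nabla_{yy}\mathcal H\succeq-\Gamma I,\qquad\nabla^2\mathcal C(y(T))\succeq-\Gamma I .
$$

We call the problem *convex* if $\Gamma=0$ is admissible. The local correction of the grid values is

$$
\bar w_n=w_n+\mathcal F'(w_n)s_n,\qquad s_n=\big(h_{n-1}d_n^\dagger x_{n-1},\,-h_nd_n\xi_n\big).
$$

The choice of boundary parameters gives $s_0=s_{N+1}=0$.

**Theorem 6.1.** Take one of the three new triplets with its ratio interval. For `AP4o33vu`, fix any compact interval in $(0,\infty)$ containing 1. There is a constant $c_*$, depending only on these choices, such that the following holds. Under the smoothness assumptions of Section 1, let

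$$
c_*\Lambda\Gamma\,T(1+T)e^{c_*\Lambda T}\le1 . \tag{15}
$$

Then, on all grids with ratios in the interval and small $H$, the system (3), (4) has a locally unique solution. Uniformly in $n$,

$$
\check W_n=O(H^2),\qquad w_n-w(t_n)=O(H^3),\qquad\bar w_n-w(t_n)=O(H^4).
$$

The cost $\mathcal C(y_{N+1})$ and the controls $u(\bar w_n)$ have errors $O(H^4)$. For `AP4o33vp`, moreover, $\check W_n=O(H^3+h_0^2+h_N^2)$.

Condition (15) holds for every convex problem, and for any problem with a short enough horizon.

**Proof:** *Step 1: stability and stage errors.* Let $\|\cdot\|_\infty$ and $\|\cdot\|_1$ be the maximum and the sum of the Euclidean norms over all stages and steps. The linearization of (3), (4) along the exact solution has the form

$$
\mathbb LY+\mathbb SP=r,\qquad\mathbb L^{\mathsf T}P-\mathbb QY=r^\dagger .
$$

Here $(\mathbb LY)_n=(A_n-h_nK\nabla_{py}\mathcal H)Y_n-B_nY_{n-1}$, without the last term for $n=0$. The matrix $\mathbb S=\operatorname{diag}(-h_n\kappa_j\nabla_{pp}\mathcal H)$ is positive semidefinite because the weights are positive. The matrix $\mathbb Q$ consists of $\operatorname{diag}(h_n\kappa_j\nabla_{yy}\mathcal H)$ and the terminal Hessian term.

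Zero-stability and the discrete Gronwall lemma bound $\mathbb L^{-1}$ and $\mathbb L^{-\mathsf T}$ by $L=ce^{c\Lambda T}$, as maps from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. Put $\mathcal E=P^{\mathsf T}\mathbb SP$ and $\mathcal R=\|r\|_1+\|r^\dagger\|_1$. The Cauchy–Schwarz inequality gives $\|\mathbb SP\|_1^2\le T\Lambda\mathcal E$. The two equations give $\mathcal E+Y^{\mathsf T}\mathbb QY=P^{\mathsf T}r-Y^{\mathsf T}r^\dagger$. Therefore

$$
\|Y\|_\infty^2\le2L^2(\mathcal R^2+T\Lambda\mathcal E),\qquad\mathcal E\le\|W\|_\infty\mathcal R+c(1+T)\Gamma\|Y\|_\infty^2 .
$$

For suitable $c_*$, condition (15) lets us absorb the last term. Since also $\|P\|_\infty\le C(\|Y\|_\infty+\mathcal R)$, we obtain

$$
\|W\|_\infty\le C\mathcal R. \tag{16}
$$

The exact solution has residuals $O(h_n^3)$, apart from $O(h_0^2)$ in the forward starting step and $O(h_N^2)$ in the adjoint end step. Their sum is $O(H^2)$. On a ball of radius $\delta$, the nonlinear remainder has Lipschitz constant $O(\delta+H^3)$ from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. The contraction principle gives existence, local uniqueness and $\|\check W\|_\infty=O(H^2)$. Consequently $x_n$, $\xi_n$ and $\epsilon_n:=w_n-w(t_n)$ are $O(H^2)$, and $s_n=O(H^3)$.

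*Step 2: grid values.* Let $\mathcal J(t)=\mathcal F'(w(t))$. For a matrix function $\Psi=(\Psi_y,\Psi_p)$, split by columns, put

$$
I_n(\Psi)=J_n(\Psi_y)+J_n^\dagger(\Psi_p)-\Psi(t_n)w(t_n)=\Psi(t_n)\epsilon_n-\Psi'(t_n)s_n+O(H^4).
$$

For quadratic $\Psi$, add the two laws (8) and subtract the quadrature formula for $\int(\Psi w)'$, whose error is $O(h_n^5)$. This gives

$$
I_{n+1}(\Psi)-I_n(\Psi)=h_n\sum_j\kappa_j(\Psi'+\Psi\mathcal J)(t_{nj})\,\check W_{nj}+O(h_nH^4). \tag{17}
$$

The relation extends to smooth $\Psi$. Indeed, replacing $\Psi$ by its quadratic Taylor polynomial at $t_n$ changes both sides by $O(h_n^3H^2)$.

Choose $\Psi'=-\Psi\mathcal J$ with $\Psi(0)=I$. The sum in (17) vanishes, and summation over the steps yields

$$
\epsilon_n+\mathcal J(t_n)s_n=\eta(t_n)+O(H^4),\qquad\eta(t)=\Psi(t)^{-1}\epsilon_0 . \tag{18}
$$

The function $\eta=(\eta_y,\eta_p)$ solves $\eta'=\mathcal J\eta$ with $\eta_y(0)=0$. By (18) at $n=N+1$, it also satisfies $\eta_p(T)-\nabla^2\mathcal C\,\eta_y(T)=O(H^4)$.

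The corresponding homogeneous boundary value problem has only the zero solution. To see this, insert the samples of any solution into (16) on uniform grids and let $H\to0$. Hence $\eta=O(H^4)$, and (18) gives the estimates for $w_n$ and $\bar w_n$. Those for the control and the cost follow, since $s_{N+1}=0$.

*Step 3: stage errors of `AP4o33vp`.* By (10) and Theorem 5.2, there is a $\vartheta<1$ with

$$
\bar B_n\cdots\bar B_{k+1}=\mathbb 1\mathbb 1^{\mathsf T}A_k+O(\vartheta^{n-k}).
$$

By Step 1, $A_n\check Y_n-B_n\check Y_{n-1}=r_n=O(H^3)$ for $n\ge1$, and $A_0\check Y_0=r_0=O(H^3+h_0^2)$. Therefore

$$
\check Y_n=\mathbb 1\sum_{k\le n}\mathbb 1^{\mathsf T}r_k+O(H^3+h_0^2).
$$

The sum equals $\mathbb 1^{\mathsf T}A_n\check Y_n$, which is $O(H^3)$ by Step 2. The transposed product estimate gives the bound for $\check P_n$ in the same way. ∎

### 6.2 Stiff problems

The next result treats the Prothero–Robinson equation [11],

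$$
y'=\lambda(y-y^\star)+(y^\star)',\qquad y(0)=y^\star(0),\qquad y^\star\in C^4[0,T]. \tag{19}
$$

We write $z_n=h_n\lambda$ and $M_n=(A_n-z_nK)^{-1}B_n$.

**Theorem 6.2.** Let $\bar\sigma\ge1$ and $\alpha<90°$. There is a constant $C=C(\bar\sigma,\alpha)$ such that `AP4o33vu` has the following properties on every grid with ratios in $[1/\bar\sigma,\bar\sigma]$.

a) $\|M_n\cdots M_k\|\le C$ if $|\arg(-\lambda)|\le\alpha$, and $\|M_n\cdots M_k\|\le C(n-k+1)$ if $\operatorname{Re}\lambda\le0$.

b) For (19) with $|\arg(-\lambda)|\le\alpha$,

$$
\max_n|y_n-y^\star(t_n)|\le C(1+T)(H^3+h_0^2)\max_{2\le j\le4}\|(y^\star)^{(j)}\|_\infty .
$$

By symmetry, the adjoint scheme satisfies the same estimates backward in time, with $h_N$ in place of $h_0$.

**Proof:** a) Consider the system

$$
(A_n-z_nK)V_n-B_nV_{n-1}=r_n,\qquad V_{-1}=0 .
$$

By Lemma 5.1 it is block lower triangular. From the second step after a source onward, the upper block propagates by

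$$
V_{n1}=R_{\theta_n}\Big(\frac{z_{n-1}+2z_n}3\Big)V_{n-1,1},\qquad|V_{n2}|\le|V_{n1}|,\qquad\theta_n=\frac1{1+2\sigma_n}.
$$

The $\theta_n$ lie in a compact subset of $(0,1)$. In the sector, $|R_{\theta_n}(z)|\le(1+c|z|)^{-1}$ for some $c>0$. This follows from consistency near $0$, decay at infinity and compactness in between. Also, $(A_n-zK)^{-1}=O(1/(1+|z|))$ in the left half-plane.

After decreasing $c$, the response of the upper block at step $n$ to a source at step $k$ is thus bounded by $C\pi_{kn}$, where

$$
\pi_{kn}=\prod_{j=k}^n(1+c|z_j|)^{-1},\qquad\sum_{k\le n}c|z_k|\pi_{kn}\le1 .
$$

The lower diagonal block is the transpose of a backward TR-BDF2 recursion and obeys the same bound. For $\operatorname{Re}\lambda\le0$, both bounds hold with $c=0$. The off-diagonal response is then a sum of $O(n-k+1)$ bounded terms, which proves the second estimate in a).

In the sector we claim that

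$$
|r_n|\le\delta|z_n|+\delta_n\ \text{ for all }n\quad\Longrightarrow\quad\max_n|V_n|\le C\mathcal M,\qquad\mathcal M=\delta+\sum_n\delta_n . \tag{20}
$$

For the upper block, this follows from the bound on the responses. The trapezoidal and BDF2 equations then show, for $n\ge1$, that

$$
|V_{n2}-V_{n1}|+|V_{n-1,2}-V_{n-1,1}|+|V_{n1}-V_{n-1,1}|\le C(|z_n|\mathcal M+\delta_n+\delta_{n-1}).
$$

Put $\tilde V_n=V_n-V_{n1}\mathbb 1$ and recall that $A_n\mathbb 1=B_n\mathbb 1$. The lower block of $\tilde V_n$ solves the lower diagonal recursion with sources of the size just displayed. Its source at $n=0$ is $O((1+|z_0|)\mathcal M)$. The response bound now proves (20). A single source $r_k=B_kY_{k-1}$ gives the first estimate in a).

b) Normalize the derivative bound to one, and put $\epsilon_n=y_n-y^\star(t_n)$ and $\mathcal N=H^3+h_0^2$. The residuals are $O(h_0^2)$ at the start and $O(h_n^3)=O(|z_n|H^2/|\lambda|)$ afterwards. By (20),

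$$
|\check Y_n|\le C(H^2/|\lambda|+h_0^2).
$$

If $|\lambda|H\ge1$, we are done, because $\epsilon_{n+1}=\mathbb 1^{\mathsf T}A_n\check Y_n+O(h_n^3)$.

Now let $|\lambda|H<1$. Then $z_n\check Y_n$ and $z_nx_n$ are $O(\mathcal N)$. Put $\bar V_n=\sum_j\kappa_j\check Y_{nj}$ and $s_n=h_{n-1}d_n^\dagger x_{n-1}$. The first law in (8), with $\psi=1$ and $\psi=t-t_n$, gives

$$
\epsilon_{n+1}-\epsilon_n=z_n\bar V_n+O(h_n^4),\qquad h_n\bar V_n=h_n\epsilon_{n+1}-s_{n+1}+s_n+O(h_n\mathcal N).
$$

Since $\lambda s_n=O(\mathcal N)$, the sequence $\tilde\epsilon_n=\epsilon_n+\lambda s_n$ satisfies

$$
(1-z_n)\tilde\epsilon_{n+1}=\tilde\epsilon_n+O(|z_n|\mathcal N+h_n^4),\qquad\tilde\epsilon_0=0 .
$$

Finally, $|1-z_n|\ge1+|z_n|\cos\alpha$, so summation gives $\tilde\epsilon_n=O(\mathcal N+TH^3)$. ∎

**Remark 6.1.** The terms $h_0^2$ and $h_N^2$ are $O(H^3)$ once the boundary steps have length $O(H^{3/2})$. If the admissible ratios include a neighbourhood of 1, geometric grading achieves this with $O(|\log H|)$ additional steps.

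## 7 Summary

Four stages, the minimum for step-independent methods of local orders (3,3) with nonzero weights, suffice for L-stability with positive weights. The nodes can be taken in $[0,1]$, or the eigenvalue one can be made simple. A step-independent four-stage method always has a finite ratio limit. Two ratio-dependent scalars remove it, and the grid values then retain third order on the stiff equation (19), uniformly in sectors and up to the starting error.

Three limitations remain. For `AP4o33vt` and `AP4o33vu`, the stage values are only shown to be of order two. Near the imaginary axis, our bound on products for `AP4o33vu` allows linear growth. We have neither optimized error constants nor run numerical tests.

We also leave open whether one step-independent four-stage method can combine A-stability, positive weights, nodes in $[0,1]$ and a simple eigenvalue one. By Lemma 5.3, the supremum of the stability angles under the last three conditions is 90°.

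## A Coefficients of the triplets

All matrices are defined by (6). For the nodes of set I, put $\mathbf d=(3,-1,1,-3)^{\mathsf T}$. Then $x_n=-\mathbf d^{\mathsf T}Y_n/(8\gamma_{n+1}^\dagger)$, $\xi_n=\mathbf d^{\mathsf T}P_n/(8\gamma_n)$ and

$$
A_n=\frac14\begin{pmatrix}0&0&0&0\\-3&3&0&0\\3&-2&3&0\\0&3&-3&0\end{pmatrix}+\frac{\mathbf de_1^{\mathsf T}}{8\gamma_n}-\frac{e_4\mathbf d^{\mathsf T}}{8\gamma_{n+1}^\dagger},\qquad\gamma_0=\gamma_{N+1}^\dagger=\frac23 .
$$

For `AP4o33vu`, with $\Pi$ the matrix that reverses the stage order,

$$
B_n=e_3e_2^{\mathsf T}+\mathbf d\,l(\sigma_n)^{\mathsf T}-\Pi\,l(1/\sigma_n)\,\mathbf d^{\mathsf T},\qquad l(\sigma)=\frac{3\,\big(-4\sigma^2,(2\sigma+1)^2,0,0\big)^{\mathsf T}}{16(2\sigma+1)} .
$$

For the step-independent triplets, the prescribed values of $b_n$ correspond to

$$
\begin{aligned}
\texttt{AP4o33vt}:&\quad\beta(\sigma)=\tfrac8{45}\big(\sigma^2-\sigma+\sigma^{-2}-\sigma^{-1}\big)+\frac{2|\sigma-1|}{\sigma+1},\\
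\texttt{AP4o33vp}:&\quad\beta(\sigma)=1+\tfrac{126}{121}\,\sigma(\sigma-1).
\end{aligned}
$$

The boundary parameters of `AP4o33vp` are $\gamma_0=1$ and $\gamma_{N+1}^\dagger=4/11$.
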